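# The Least Worst-Case Bias of the Naive Variance Estimator of K-Fold Cross-Validation in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual error bar of K-fold cross-validation ignores two covariances between test errors: ω within blocks and γ between blocks. Bengio and Grandvalet (2004) showed that the resulting bias cannot be removed by changing the variance estimator. This paper determines how far it can be reduced by changing the learning algorithm. Among symmetric, universally consistent algorithms for binary classification, with randomized predictions allowed, the least worst-case bias is $(1+o(1))/(2n\log n)$ for any number of folds. An optimal algorithm averages Gibbs classifiers over a wide range of temperatures. For this algorithm, the binomial confidence interval for the expected error is asymptotically exact, uniformly over distributions whose Bayes error is bounded away from zero. We also find the least worst-case values of ω and γ, with sharp constants, for algorithms that come within ε of the best member of a fixed finite class, when $\varepsilon\to0$ and $n\varepsilon^2\to\infty$. If a symmetric consistent algorithm must predict deterministically, its worst-case relative bias stays at least of order $1/\log K$ as the sample grows.

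**Keywords:** cross-validation, variance estimators, lower bounds, Gibbs classifiers, universal consistency

## 1. Introduction

A cross-validation score is commonly reported with a standard error computed as if the $n$ test errors were independent. Bengio and Grandvalet (2004) showed that two covariances, ω and γ, account for everything this computation misses, and that no estimator built from the test errors corrects for them under all distributions. They also remarked that the admissible range of ω and γ is too wide for either to be dismissed. In their experiments, the contribution of γ was often comparable to the term that is kept.

That range covers all algorithms at once. An experimenter cannot choose the distribution, but does choose the algorithm. An algorithm that always returns the same classifier has $\omega=\gamma=0$. We ask how small these covariances can be, on all distributions simultaneously, for an algorithm that learns.

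The opposite extreme is well understood. Du et al. (2026) and Pintelas (2026) determine the largest possible failure of the naive standard error over all symmetric algorithms, with the average risk of the fitted models as the target. The closest lower bound to ours is due to Nachum et al. (2025, 2026): every empirical risk minimizer has a distribution on which cross-validation estimates its risk with squared error at least of order $\sqrt K/n$. This leaves open what other algorithms can achieve.

On the positive side, stability conditions justify the naive standard error for the average risk of the fitted models (Kumar et al., 2013; Bayle et al., 2020). For the variance of cross-validation itself, Austern and Zhou (2020) show that two further terms survive even under stability. They prove that these terms vanish for regular, strictly convex empirical risk minimization with the evaluation loss. This excludes misclassification loss, where near ties are a known obstacle to inference (Laber and Murphy, 2011; Hirano and Porter, 2012).

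We prove lower bounds for all symmetric classification algorithms of a given accuracy, and we construct algorithms that attain them asymptotically, constants included. Learning forces a positive γ on some distribution. However, this effect can be spread over the roughly $\frac12\log n$ scales of signal strength between $n^{-1/2}$ and $1$, and it then becomes negligible on all distributions.

Section 2 sets the notation. Sections 3 and 4 give the lower bounds, and Section 5 gives the construction. The sharp constants are derived in Section 6. Section 7 treats universal consistency and confidence intervals.

## 2. General Framework

### 2.1 Classifiers and Algorithms

Examples $z=(x,y)$, with $y\in\{-1,+1\}$, are drawn independently from a distribution $P$. A classifier is a measurable function $f$ with values in $[-1,1]$. It predicts $+1$ at $x$ with probability $(1+f(x))/2$, so its loss is $L(f,z)=(1-yf(x))/2$. It is *hard* if it takes only the values $\pm1$. For a distribution $Q$, we write $R_Q(f)=\int L(f,z)\,dQ(z)$.

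An algorithm $A$ maps training sets to classifiers. It may use a random seed, drawn independently for each run. All algorithms are assumed *symmetric*: the law of the output does not depend on the order of the examples. An algorithm is *hard* if all its outputs are hard.

### 2.2 Cross-Validation and Its Naive Variance Estimate

A sample $D$ of size $n=Km$ is split into $K\ge2$ blocks $T_1,\dots,T_K$ of size $m$. The training set $D_k=D\setminus T_k$ has size
$$t=n-m\ge n/2 .$$
For $i\in T_k$, let $e_i=L(A(D_k),z_i)$. The mean CV of the $e_i$ has expectation $\mathrm{EPE}=E[R_P(A(D_1))]$ and variance θ.

Let $\sigma^2=\mathrm{Var}[e_i]$, and let γ be the covariance of two errors in different blocks. Let $\omega=\mathrm{Var}[R_P(A(D_1))]$, which is the covariance of two errors in the same block when $m\ge2$. Then (Bengio and Grandvalet, 2004, Corollary 3)
$$n\theta=\sigma^2+B,\qquad B=(m-1)\omega+t\gamma .$$

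The naive estimator $\hat\theta=\frac1{n(n-1)}\sum_i(e_i-\mathrm{CV})^2$ has expectation $(\sigma^2-\theta)/(n-1)$. Since $\sigma^2\le1/4$,
$$\theta-E[\hat\theta]=\frac{B}{n-1},\qquad\text{and}\qquad\theta\ge(1+4B)\,E[\hat\theta]\ \text{ if }B\ge0. \tag{1}$$

One may also draw an actual prediction, independently for each test example, and record its $\{0,1\}$-loss. We call these *sampled errors*. Sampling leaves ω, γ and $B$ unchanged, and (1) still holds.

### 2.3 Generic Notation

Given a finite class $\mathcal H$, an algorithm is *ε-accurate* if $\mathrm{EPE}\le\min_{h\in\mathcal H}R_P(h)+\varepsilon$ for every $P$.

The letter $C$ denotes absolute constants, which may change from line to line. We write sd for a standard deviation, $v_+=\max(v,0)$, $\log_+=(\log)_+$, and $a_n\sim b_n$ when $a_n/b_n\to1$.

We use two standard inequalities.

- A centered variable $X$ confined to an interval of length $c$ satisfies $E[e^{sX}]\le e^{s^2c^2/8}$ (Hoeffding, 1963).
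- A square-integrable symmetric function Ψ of $t$ i.i.d. variables satisfies $\mathrm{Var}[\Psi]\le\frac t2E[(\Psi-\Psi')^2]$, where $\Psi'$ is obtained by redrawing one variable (Efron and Stein, 1981).

## 3. Structure of the Covariances under Label Noise

Fix a distribution $P_X$ of inputs. Under $P_\lambda$, let $x\sim P_X$, and let $y$ be independent of $x$ with mean $\delta=\tanh\lambda$. Put
$$s_k=\int A(D_k)(x)\,dP_X(x),\qquad\varphi(\lambda)=E[s_1].$$
The function φ describes how the average prediction responds to the signal. It is a polynomial in δ, as are ω and γ.

**Lemma 1** *Under $P_\lambda$,*
$$4\omega=\delta^2\,\mathrm{Var}[s_1],\qquad\varphi'^2\le t\,\mathrm{Var}[s_1]\le t. \tag{2}$$
*If $P_X$ is a point mass, then also*
$$4t\gamma\ \ge\ 2\delta\varphi\varphi'+\varphi'^2/t. \tag{3}$$

**Proof**
The risk of $A(D_1)$ is $(1-\delta s_1)/2$, which gives the expression for ω. A label $y$ has probability $e^{\lambda y}/(2\cosh\lambda)$, so
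$$\varphi'=\mathrm{Cov}\Big(s_1,\sum_{j\notin T_1}y_j\Big).$$
The Cauchy–Schwarz inequality completes (2). By symmetry, $E[y_js_1]=\delta\varphi+\varphi'/t$ for each $j\notin T_1$.

Now let $P_X$ be a point mass, and take $i\in T_1$ and $j\in T_2$. Then $e_i=(1-y_is_1)/2$ and $e_j=(1-y_js_2)/2$. Regrouping the four factors gives
$$4\gamma=E[(y_js_1)(y_is_2)]-\delta^2\varphi^2 .$$
Condition on $U=D\setminus(T_1\cup T_2)$. The variable $y_js_1$ then depends only on $T_2$ and the first seed, while $y_is_2$ depends only on $T_1$ and the second seed. They are conditionally independent and identically distributed. Hence
$$E[(y_js_1)(y_is_2)]=E\big[E[y_js_1\mid U]^2\big]\ge(\delta\varphi+\varphi'/t)^2,$$
which yields (3).

Q.E.D.

For small λ, the first term on the right of (3) is close to the derivative of $\varphi^2$ with respect to $\log\lambda$. An algorithm that gains confidence quickly on this logarithmic scale must therefore have a large γ.

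## 4. Learning Forces Correlated Errors

**Theorem 2** *Suppose that $\varphi(\lambda_1)\ge a$ and $\varphi(-\lambda_1)\le-a$ for some $a>0$ and $\lambda_1>0$. Let $\Lambda=1+\log_+(\sqrt t\sinh\lambda_1)$. The following bounds hold, with maxima taken over $|\lambda|\le\lambda_1$.*

1. *If $P_X$ is a point mass, then $\max4B\ge\max4t\gamma\ge a^2/\Lambda$.*
2. *For any $P_X$, $\max4t\omega\ge(a-1/\Lambda)_+^2/(\Lambda+\log\Lambda)^2$.*
3. *If $P_X$ is a point mass, $A$ is hard and $m\ge3$, then*
$$\max4B\ \ge\ \frac{a^2}{2+\frac12\log\frac t{m-2}} .$$

**Proof**
The function φ has a zero in $(-\lambda_1,\lambda_1)$. Exchanging the names of the two labels replaces $\varphi(\lambda)$ by $-\varphi(-\lambda)$, so we may assume that this zero is nonnegative. Let $\lambda_0$ be the largest zero in $[0,\lambda_1]$. Then $\varphi>0$ on $(\lambda_0,\lambda_1]$.

*Part 1.* Let η be any upper bound on $4t\gamma$ over $[\lambda_0,\lambda_1]$. Applying (3) at $\lambda_0$ shows that $\eta\ge0$. Where $\varphi'\ge0$, both terms on the right of (3) are nonnegative, so
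$$\varphi'\le\sqrt{\eta t},\qquad(\varphi^2)'\le\eta\coth\lambda .$$
These inequalities are trivial where $\varphi'<0$, so they hold throughout $(\lambda_0,\lambda_1]$.

Take $\lambda_2\in(\lambda_0,\lambda_1]$ and set $\lambda_*=\min(\lambda_2,\lambda_0+t^{-1/2})$. The first inequality gives $\varphi(\lambda_*)^2\le\eta$. If $\lambda_*<\lambda_2$, integrate the second from $\lambda_*$ to $\lambda_2$ and use $\sinh\lambda_*\ge t^{-1/2}$. In either case,
$$\varphi(\lambda_2)^2\le\eta\,\big(1+\log_+(\sqrt t\sinh\lambda_2)\big). \tag{4}$$
Taking $\lambda_2=\lambda_1$ proves the bound on γ. Finally, $B\ge t\gamma$ because $\omega\ge0$.

*Part 2.* Let $\eta=\max4t\omega$. By (2), $\varphi'\le\sqrt t$ and $\varphi'\le\sqrt\eta\coth\lambda$ on $(\lambda_0,\lambda_1]$. Use the first bound up to $\lambda_0+1/(\Lambda\sqrt t)$ and the second beyond it. This gives
$$a\le1/\Lambda+\sqrt\eta\,\log_+(\Lambda\sqrt t\sinh\lambda_1)\le1/\Lambda+\sqrt\eta\,(\Lambda+\log\Lambda).$$

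*Part 3.* Let $\eta=\max4B$. It is positive by Part 1, and it bounds $4t\gamma$. We may assume $\eta<a^2$, since otherwise there is nothing to prove. Let $\lambda_2$ be the first point after $\lambda_0$ at which $\varphi^2=a^2-\eta$.

At this point $\varphi'\ge0$, so $\gamma\ge0$ by (3). Since $s_1=\pm1$, we also have $\mathrm{Var}[s_1]=1-\varphi^2\ge\eta$. Therefore, at $\lambda_2$,
$$\eta\ge4(m-1)\omega\ge(m-1)\,\eta\tanh^2\lambda_2 .$$
Thus $\sinh^2\lambda_2\le1/(m-2)$, and (4) gives $a^2-\eta\le\eta\big(1+\frac12\log\frac t{m-2}\big)$.

Q.E.D.

**Corollary 3**

1. *Let $\mathcal H$ contain two distinct hard classifiers, and let $\varepsilon\le1/8$. Every ε-accurate algorithm has a distribution on which*
$$B\ge\frac1{16\,\big(1+\log_+(5\varepsilon\sqrt t)\big)} .$$
2. *Let $K=10$ and $n\ge100$. Suppose that, for some input $x_0$ and both labels $y$, a hard algorithm predicts $y$ at $x_0$ whenever all its training examples equal $(x_0,y)$. Then, on some distribution, $\theta>0$ and $\theta\ge1.31\,E[\hat\theta]$.*

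**Proof**
For Part 1, put $P_X$ at a point where the two classifiers differ. The best risk is then $(1-|\delta|)/2$, while $\mathrm{EPE}=(1-\delta\varphi)/2$. Hence, whenever $\tanh\lambda_1>2\varepsilon$, Theorem 2 applies with
$$a=1-2\varepsilon/\tanh\lambda_1 . \tag{5}$$
Take $\tanh\lambda_1=4\varepsilon$, so that $a=1/2$ and $\sinh\lambda_1\le5\varepsilon$.

For Part 2, put $P_X$ at $x_0$. Then $\varphi(\lambda)\to\pm1$ as $\lambda\to\pm\infty$, so $a$ can be taken arbitrarily close to 1. Moreover $t/(m-2)\le11.25$ and $1/(2+\frac12\log11.25)>0.31$. Apply Part 3 of Theorem 2 and (1).

Q.E.D.

Thus an algorithm that is accurate at the rate $n^{-1/2}$ cannot make $B$ uniformly small. The next section shows that a slightly slower algorithm with randomized predictions can.

## 5. Averaging over Temperatures

In this section, $\mathcal H$ is any class of $M<\infty$ predictors and $L$ is any loss with values in $[0,1]$. The loss of a mixture of predictors is their average loss.

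### 5.1 The Algorithm

For a distribution $Q$ and an inverse temperature $\beta=e^u$, define the Gibbs weights and their loss by
$$\rho_u^Q(h)=\frac{e^{-\beta R_Q(h)}}{\sum_{h'}e^{-\beta R_Q(h')}},\qquad\ell_u^Q(z)=\sum_h\rho_u^Q(h)L(h,z).$$

Let $w$ be a probability density on $[u_0,u_1]$ that is continuously differentiable, nondecreasing and at most 1 on this interval. Write
$$\beta_0=e^{u_0},\qquad\beta_1=e^{u_1},\qquad W=u_1-u_0,\qquad\kappa=\beta_1/\sqrt t,$$
and assume $\kappa\le1$.

The algorithm $A_w$ returns the mixture $\int\rho_u^Q\,w(u)\,du$, where $Q$ is the empirical distribution of its training set. Its *hard version* returns a single $h$ drawn from this mixture. Put
$$\ell^Q=\int\ell_u^Q\,w(u)\,du,\qquad I^Q=\int\partial_u\ell_u^Q\,w(u)\,du .$$
The loss of $A_w$ is $\ell^Q$. We abbreviate $\ell=\ell^P$ and $I=I^P$.

Gibbs classifiers are classical (Catoni, 2007), and Zhang et al. (2024) use exponential weights to stabilize cross-validated inference near ties. Nearly log-uniform mixtures of learning rates serve a different purpose in online learning (Koolen and van Erven, 2015). Here the mixture plays the role of the logarithmic cutoff functions of analysis. It does so through the identity
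$$\partial_u\ell_u^Q(z)=-\beta\,\mathrm{Cov}_{h\sim\rho_u^Q}\big(R_Q(h),L(h,z)\big). \tag{6}$$
The right side is also the first-order effect of a training example $z$ on the risk. Since this effect is a derivative in $u$, it telescopes when averaged over $u$.

More precisely, integration by parts gives, for any smooth $F$,
$$\Big|\int F'w\,du\Big|\le\int|F|\,d\tau. \tag{7}$$
Here τ has density $w'$ on $(u_0,u_1)$ and masses $w(u_0)$ and $w(u_1)$ at the endpoints. Its total mass is $2w(u_1)$. Taking $F(u)=\ell_u^P(z)-\frac12$ yields
$$|I|\le w(u_1)\le1. \tag{8}$$

### 5.2 Analysis of the Covariances

We first control the Gibbs weights at a single temperature.

**Lemma 4** *Let $Q$ put fixed probabilities $p_j$, with $\sum p_j^2\le1/t$, on independent examples drawn from $P$. Let $u\le u_1$ and $G=R_P-R_Q$. Let $\Delta_u$ be the total variation distance between $\rho_u^Q$ and $\rho_u^P$, and draw $\hat h$ from $\rho_u^Q$. Then*

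1. $E[G(\hat h)^2]\le2/t$;
2. $E[\Delta_u^2]\le7\kappa^2$;
3. $E[(R_P(\hat h)-\min_{\mathcal H}R_P)^2]^{1/2}\le(\log M+4)/\beta$.

**Proof**
Let $X(h)=\beta\big(G(h)-\sum_{h'}\rho_u^P(h')G(h')\big)$. Jensen's inequality gives $\sum_h\rho_u^P(h)e^{X(h)}\ge1$. Hence
$$\rho_u^Q(h)\le\rho_u^P(h)\,e^{X(h)} .$$
For fixed $h$, the variable $X(h)/\beta$ is a $p_j$-weighted sum of independent centered variables, each confined to an interval of length 2. Thus $E[e^{2X(h)}]\le e^{2\kappa^2}$ and $E[e^{X(h)}]\ge1$. Expanding the fourth power of $G(h)$ also gives $E[G(h)^4]\le1/(4t^2)$.

By Cauchy–Schwarz, $E[G(h)^2e^{X(h)}]\le e/(2t)$. Averaging over $\rho_u^P$ proves Part 1.

Next,
$$\Delta_u=\sum_h\big(\rho_u^Q(h)-\rho_u^P(h)\big)_+\le\sum_h\rho_u^P(h)\,|e^{X(h)}-1| .$$
Therefore $E[\Delta_u^2]\le e^{2\kappa^2}-1\le7\kappa^2$, which is Part 2.

Finally, let $h^*$ minimize $R_P$. Then
$$0\le R_P(\hat h)-R_P(h^*)\le\big(R_Q(\hat h)-R_Q(h^*)\big)_++|G(\hat h)|+|G(h^*)| .$$
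The first term on the right exceeds $r$ with probability at most $Me^{-\beta r}$, so its $L^2$ norm is at most $(\log M+\sqrt2)/\beta$. The norms of the other two terms sum to at most $2/\sqrt t\le2/\beta$.

Q.E.D.

By Part 3, both versions of $A_w$ are $\varepsilon_0$-accurate, where
$$\varepsilon_0=(\log M+4)/\beta_0 . \tag{9}$$
Part 3 also shows that the hard version has $\omega\le\varepsilon_0^2$.

The next lemma is a linearization of the kind studied by Austern and Zhou (2020). Its remainder is uniform in $P$, $K$ and $\mathcal H$.

**Lemma 5** *For the algorithm $A_w$,*
$$|\sqrt{t\omega}-\mathrm{sd}(I)|\le C\kappa,\qquad\mathrm{Var}\Big[\mathrm{CV}-\frac1n\sum_i(\ell+I)(z_i)\Big]\le\frac{C\kappa^2}n, \tag{10}$$
*and*
$$|B-2\,\mathrm{Cov}(\ell,I)-\mathrm{Var}[I]|\le C\kappa. \tag{11}$$

**Proof**
*The risk.* Let $Q$ be the empirical distribution of $t$ examples, and put
$$\Psi(Q)=\int\ell^Q\,dP-\int I\,dQ .$$
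Form $Q'$ by replacing one example $z$ with an independent copy $z'$. For $r\in[0,1]$, let $Q_r=(1-r)Q+rQ'$. Lemma 4 applies to each $Q_r$. Write $\chi(h)=L(h,z')-L(h,z)$ and $G_r=R_P-R_{Q_r}$.

With covariances taken over $h\sim\rho_u^{Q_r}$,
$$t\,\frac d{dr}\int\ell_u^{Q_r}dP=-\beta\,\mathrm{Cov}(R_P,\chi)=-\beta\,\mathrm{Cov}(R_{Q_r},\chi)-\beta\,\mathrm{Cov}(G_r,\chi).$$
Apply (6) to the first term and integrate against $w$:
$$t\,\frac d{dr}\Psi(Q_r)=(I^{Q_r}-I)(z')-(I^{Q_r}-I)(z)-\int\beta\,\mathrm{Cov}(G_r,\chi)\,w(u)\,du .$$

By (7), $|I^{Q_r}-I|\le\int\Delta_u\,d\tau$ at every point, and this bound has $L^2$ norm at most $2\sqrt7\kappa$. Since $|\chi|\le1$, Part 1 of Lemma 4 bounds the $L^2$ norm of the last integral by $\beta_1\sqrt{2/t}=\sqrt2\kappa$. Integrating over $r$ and applying the Efron–Stein inequality gives
$$\mathrm{Var}[\Psi(Q)]\le C\kappa^2/t. \tag{12}$$
Now $\omega=\mathrm{Var}[\Psi(Q)+\int I\,dQ]$ and $\mathrm{Var}[\int I\,dQ]=\mathrm{Var}[I]/t$. The first bound in (10) follows.

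*The test errors.* Let $Q^{(k)}$ be the empirical distribution of $D_k$. For $i\in T_k$, define
$$\xi_i=(\ell^{Q^{(k)}}-\ell)(z_i)-\int(\ell^{Q^{(k)}}-\ell)\,dP .$$
Each example belongs to $K-1$ training sets, so
$$\mathrm{CV}-\frac1n\sum_i(\ell+I)(z_i)=\frac1n\sum_i\xi_i+\frac1K\sum_k\Psi(Q^{(k)})-\int\ell\,dP .$$
By (12), the average over $k$ has variance at most $C\kappa^2/t$. By Part 2 of Lemma 4,
$$E[\xi_i^2]\le E[(e_i-\ell(z_i))^2]\le7\kappa^2. \tag{13}$$

Let $E_i$ denote integration over $z_i$ alone. Since $E_i\xi_i=0$, we have for $i\ne j$, as in Kumar et al. (2013),
$$E[\xi_i\xi_j]=E[(\xi_i-E_j\xi_i)(\xi_j-E_i\xi_j)] .$$
The derivative of $\ell^{Q_r}$ in $r$ is bounded everywhere by $\beta_1/t$. Changing $z_j$ therefore changes $\xi_i$ by at most $2\beta_1/t$, and so $|E[\xi_i\xi_j]|\le4\kappa^2/t$. Together with (13) and $t\ge n/2$, this proves the second bound in (10).

That bound implies $|\sqrt{n\theta}-\mathrm{sd}(\ell+I)|\le C\kappa$, and (13) implies $|\sigma-\mathrm{sd}(\ell)|\le C\kappa$. As $\ell$, $|I|$ and κ are at most 1, the corresponding squares also differ by at most $C\kappa$. Subtracting them gives (11).

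Q.E.D.

**Theorem 6** *For any class of $M$ predictors with loss in $[0,1]$, any training size $t$ and any $W\ge1$, there is an algorithm returning mixtures of these predictors that is ε-accurate with*
$$\varepsilon=W^2e^W(\log M+4)/\sqrt t,$$
*and that satisfies, for all $P$ and $K$,*
$$|B|\le1/W+C/W^2,\qquad t\omega\le C/W^2 .$$

**Proof**
Take $w=1/W$, $\beta_1=\sqrt t/W^2$ and $\beta_0=e^{-W}\beta_1$. Apply (8)–(11), using $\mathrm{sd}(\ell)\le1/2$.

Q.E.D.

By Corollary 3, an accuracy cost exponential in $W$ is unavoidable in classification.

## 6. Smallest Values for ω and γ

We return to classification. Inequality (3) suggests that $\varphi^2$, rather than φ, should grow linearly with the logarithm of the signal. This leads to the density
$$w(u)=\frac1{2\zeta\sqrt{\alpha+u_1-u}},\qquad\alpha=\sqrt W,\qquad\zeta=\sqrt{\alpha+W}-\sqrt\alpha, \tag{14}$$
extended by zero outside $[u_0,u_1]$. Note that $1/\zeta\le W^{-1/2}(1+2W^{-1/4})$. For $W\ge2$, it follows that $w\le1$, $w(u_1)\le CW^{-3/4}$ and $w(u_0)\le C/W$.

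A *histogram class* consists of the $2^d$ hard classifiers that are constant on the cells of a partition of the inputs into $d$ cells.

**Lemma 7** *Run $A_w$ on a histogram class, with $W\ge2$. The following hold for all $P$ and $K$.*

1. *If $w=1/W$, then $\sqrt{t\omega}\le1/(2W)+C\kappa$.*
2. *If $w$ is given by (14), then*
$$\max(|B|,\,t|\gamma|)\le\frac1{4W}+C\Big(W^{-5/4}+\frac d{\beta_0W}+\kappa\Big).$$

**Proof**
For a cell $c$, let $\mu_c=E[y\,1_{x\in c}]$. The Gibbs weights factorize over the cells, so for $x\in c$,
$$\ell_u^P(z)=\tfrac12\big(1-y\tanh(e^u\mu_c/2)\big).$$
If $w=1/W$, then $I=(\ell_{u_1}^P-\ell_{u_0}^P)/W$. The two hyperbolic tangents have the same sign, so $|I|\le1/(2W)$. Part 1 follows from (10).

For Part 2, write $\ell(z)=(1-yS(\mu_c))/2$ and $I(z)=-yJ(\mu_c)/2$, where
$$S(\mu)=\int\tanh(e^u\mu/2)\,w(u)\,du,\qquad J(\mu)=\int\partial_u\tanh(e^u\mu/2)\,w(u)\,du .$$
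Both functions are odd, and both are nonnegative for $\mu\ge0$. Hence
$$4\,\mathrm{Cov}(\ell,I)=\sum_cP(x\in c)\,S(\mu_c)J(\mu_c)-\Big(\sum_c\mu_cS(\mu_c)\Big)\Big(\sum_c\mu_cJ(\mu_c)\Big) \tag{15}$$
is a difference of two nonnegative terms. We bound each in turn.

Let $V$ and $V'$ be independent, with distribution function $v\mapsto\tanh(e^v/2)$. Both $E|V|$ and $E[e^V]$ are finite. With $F(v)=\int_v^\infty w$, we have for $\mu>0$
$$S(\mu)=E[F(V-\log\mu)],\qquad J(\mu)=E[w(V'-\log\mu)] .$$
By (14), $F(v)\le\sqrt{(\alpha+u_1-v)_+}/\zeta$ for every $v$. Consequently, for all $v$ and $v'$,
$$F(v)\,w(v')\le\frac{1+|v-v'|/\alpha}{2\zeta^2} .$$
The first term of (15) is therefore at most $(1+C/\alpha)/(2\zeta^2)\le1/(2W)+CW^{-5/4}$.

The function $e^{-u}w(u)$ decreases on $[u_0,u_1]$, because $\alpha\ge1$. Thus
$$\mu J(\mu)\le E[e^{V'}]\,w(u_0)/\beta_0\le C/(\beta_0W).$$
Since $\sum_c\mu_cS(\mu_c)\le1$, the second term of (15) is at most $Cd/(\beta_0W)$.

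By (8), $\mathrm{Var}[I]\le CW^{-3/2}$, and (11) now gives the bound on $|B|$. The bound on $t|\gamma|$ follows because, by (10),
$$|B-t\gamma|\le t\omega\le C(W^{-3/2}+\kappa^2).$$

Q.E.D.

We can now state the main result.

**Theorem 8** *Fix a finite class $\mathcal H$ of at least two distinct hard classifiers. Consider any sequence of triples $(n,K,\varepsilon)$ with $\varepsilon\to0$ and $N=n\varepsilon^2\to\infty$. With infima over symmetric ε-accurate algorithms,*
$$\inf_A\sup_P\,t\omega\sim\frac1{\log^2N},\qquad\inf_A\sup_P\,t|\gamma|\sim\frac1{2\log N},\qquad\inf_A\sup_P|B|\sim\frac1{2\log N} .$$
*If also $K\to\infty$, the infimum over those that are hard satisfies*
$$\inf_{A\text{ hard}}\sup_P|B|\sim\frac1{2\log\min(N,K)} .$$
*All statements remain true without the absolute values.*

**Proof**
*Lower bounds.* Put $P_X$ at a point where two members of $\mathcal H$ differ. Choose $\tanh\lambda_1=\min(\varepsilon\log N,1/2)$. Then $a\to1$ in (5), and $\Lambda\sim\frac12\log N$. Parts 1 and 2 of Theorem 2 give the first three lower bounds, without absolute values.

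Now let $A$ be hard. If $m\ge3$, then $t/(m-2)\le3K$, and Part 3 gives the additional bound $\sup_PB\ge(1-o(1))/(2\log K)$. If $m\le2$, then $K\ge n/2\ge N$ eventually, and the general bound suffices.

*Upper bounds.* The class $\mathcal H$ is contained in a histogram class with a fixed number $d$ of cells. Run $A_w$ on that class, with
$$\beta_0=(d+4)/\varepsilon,\qquad\beta_1=\sqrt t/\log^2N .$$
It is ε-accurate by (9). Moreover $W\sim\frac12\log N$, $\kappa=o(1/W)$ and $d/\beta_0\to0$. The two parts of Lemma 7 give the first three upper bounds.

For the last one, put $N'=\min(N,K)$ and $\varepsilon'=\sqrt{N'/n}/\log N'$. Eventually $\varepsilon'\le\varepsilon$, and $\log(n\varepsilon'^2)\sim\log N'$. Use the hard version of $A_w$, with density (14), tuned as above for accuracy $\varepsilon'$.

Given $D$, its errors in different blocks are independent, and their conditional means are the errors of $A_w$. The two versions thus have the same γ, so $t|\gamma|\le(1+o(1))/(2\log N')$. Finally, the remark after (9) gives
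$$(m-1)\omega\le m\varepsilon'^2\le1/\log^2N' .$$

Q.E.D.

## 7. Special Cases

We now take the inputs in $\mathbb R^p$ and replace accuracy within a fixed class by convergence to the Bayes error.

### 7.1 Universally Consistent Algorithms

An algorithm is *universally consistent* if, for every $P$, its expected risk tends to the Bayes error as $t\to\infty$.

Choose nested finite partitions that generate the Borel σ-field. Refine them slowly enough that the partition used at training size $t$ has at most $\log t$ cells for large $t$. Let $A^*$ be $A_w$ on the corresponding histogram class, with density (14) and
$$\beta_0=\log^2t,\qquad\beta_1=\sqrt t/\log^2t .$$
Its definition for small $t$ is immaterial.

**Theorem 9** *As $n\to\infty$, uniformly in $K$, every symmetric universally consistent algorithm satisfies*
$$\sup_P\big(\theta-E[\hat\theta]\big)\ge\frac{1-o(1)}{2n\log n} .$$
*The algorithm $A^*$ is symmetric and universally consistent, and it satisfies, uniformly in $K$,*
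$$\sup_P\big|\theta-E[\hat\theta]\big|\le\frac{1+o(1)}{2n\log n} .$$
*For a hard, symmetric, universally consistent algorithm and fixed $K$,*
$$\liminf_n\,\sup_P\,4B\ge\frac1{2+\frac12\log(K-1)} .$$

**Proof**
Take $P_X$ to be a point mass and $\lambda_1=1$. Consistency gives $a\to1$ in Theorem 2, and $\Lambda\sim\frac12\log n$. Parts 1 and 3 of that theorem, together with (1), prove the two lower bounds.

By (9), the expected risk of $A^*$ exceeds the best risk in its histogram class by at most $(\log t+4)/\log^2t$. That best risk is $\frac12-\frac12E\big|E[y\mid\text{cell}]\big|$, which tends to the Bayes error by martingale convergence. So $A^*$ is universally consistent.

For $A^*$ we have $W\sim\frac12\log n$, $\kappa=o(1/W)$ and $d/\beta_0\to0$. The upper bound follows from Lemma 7 and (1).

Q.E.D.

### 7.2 The Binomial Confidence Interval

For sampled errors, the naive estimator reduces to the binomial formula.

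**Corollary 10** *Fix $b>0$. Let $\overline{\mathrm{CV}}$ be the mean of the sampled errors of $A^*$. Then*
$$\frac{\overline{\mathrm{CV}}-\mathrm{EPE}}{\sqrt{\overline{\mathrm{CV}}(1-\overline{\mathrm{CV}})/(n-1)}}$$
*converges in law to a standard normal variable, uniformly over $K$ and over all distributions with Bayes error at least $b$.*

**Proof**
It suffices to treat an arbitrary sequence of such distributions and numbers of folds. Represent the sampled errors as $\bar e_i=1\{U_i\le e_i\}$, with independent uniform variables $U_i$.

The variables $g_i=1\{U_i\le\ell(z_i)\}$ are i.i.d. Bernoulli with mean $q=\int\ell\,dP$. We have $q\ge b$, because $\ell$ is the loss of a classifier. We also have $q=\frac12-\frac12\sum_c\mu_cS(\mu_c)\le\frac12$.

Given $D$, the differences $(\bar e_i-e_i)-(g_i-\ell(z_i))$ are independent and centered, with variances at most $|e_i-\ell(z_i)|$. By (13), their average has variance at most $C\kappa/n$. Combining this with (8) and (10),
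$$n\,E\Big[\Big(\overline{\mathrm{CV}}-\mathrm{EPE}-\frac1n\sum_i(g_i-q)\Big)^2\Big]\le C\big(\kappa+w(u_1)^2\big)\to0 .$$
Also, $|\mathrm{EPE}-q|\le C\kappa$ by (13), so $\overline{\mathrm{CV}}-q\to0$ in probability. The central limit theorem for triangular arrays and Slutsky's lemma complete the proof.

Q.E.D.

## 8. Conclusions

For a symmetric classification algorithm, some correlation between cross-validation errors is a necessary consequence of learning. The unavoidable amount is governed by the logarithmic distance between the accuracy demanded and the noise level $n^{-1/2}$. With randomized predictions, the least worst-case γ is larger than the least worst-case ω by a logarithmic factor. With deterministic predictions, the number of folds imposes a further limit that more data cannot remove.

The results have three main restrictions. They concern the expected error at training size $n-m$. The lower bounds on γ and $B$ use distributions with a single input value, whereas the bound on ω holds for any input distribution. Finally, the gains are logarithmic, so the constructions mark what is possible and are not proposed for samples of ordinary size.

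The constants in Theorem 8 are sharp for a fixed class, and Theorem 6 covers large classes at a cost of order $\log M$ in accuracy. The optimal dependence on the complexity of the class remains open.
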